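\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathrm{WUCB}}

\title{A Short Regret Analysis for Infinitely Many-armed Bandits\\ under Slow and Abrupt Rotting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit bandits with infinitely many arms whose mean rewards decay when they are pulled. Kim, Vojnovi\'c and Yun bounded the regret of a sliding-window threshold algorithm under a budget $V_T$ on the total decay, and separately under a budget $S_T$ on the number of decays. We prove both theorems, for the same algorithm, tuning and assumptions, by one argument of about a page. The last test that an arm passes bounds the regret of all its earlier pulls, however the arm has rotted. What remains is to count the arms and apply Wald's identity. We also give short proofs of the accompanying lower bounds.
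\end{abstract}

\section{Introduction}

In a bandit problem with infinitely many arms, an agent repeatedly chooses between an arm it has already tried and a new arm whose mean reward is drawn at random \cite{berry,wang}. In a rested rotting bandit, each pull may lower the mean reward of the pulled arm \cite{levine,seznec19,seznec20}. A recommender with a very large catalogue, whose users tire of repeated items, faces both difficulties.

The combined problem was introduced by Kim, Vojnovi\'c and Yun \cite{kim22}, who assumed uniform initial means and a bound on each rotting step. In \cite{kim24} they allowed initial means with any tail exponent $\beta>0$, and an adaptive adversary limited in the total amount of rotting ($V_T$) or in the number of rottings ($S_T$). Table~\ref{tab} lists their bounds. Their proof for slow rotting treats initially good and initially bad arms separately. Good arms are sorted into four classes by lifetime, a window is matched to each arm's average rotting rate, and the resulting terms are combined by H\"older's inequality. Bad arms are grouped into episodes of a policy continued past the horizon, with separate cases for large and small $V_T$. Abrupt rotting has its own proof, in which arms are relabelled whenever they rot.

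Suk and Kim \cite{suk} later attained these rates without knowing the budgets, and better rates for $\beta<1$, using different algorithms and rewards in $[0,1]$. Their black-box analysis combines subsampling, doubling blocks with restarts, a gap-dependent guarantee for a finite-armed algorithm, Freedman's inequality and a binning of the gaps. It does not cover the algorithm of \cite{kim24}, unbounded noise or negative means. We know of no other derivation of these rates.

Our proof is built from known devices. Reading a window inequality at the last pull of an arm, and paying for that pull separately, comes from Seznec et al.\ \cite{seznec19,seznec20}, who treat finitely many arms. Suk and Kim \cite{suk} likewise turn a passed test into a regret bound. That a good arm must rot before it is discarded is observed in \cite[Lemma~A.2]{kim24}. Our use of Wald's identity condenses the episode count of \cite{kim22,kim24}, and similar accounting is familiar in the stationary problem \cite{chan}. What we add is one inequality, \eqref{eq:arm} below, that holds for every arm and every pattern of rotting. It removes the decompositions described above, together with the need to balance bias against variance.

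\begin{table}[t]
\centering
\caption{The regret bounds of \cite{kim24} proved here, with $b=\max\{\beta,1\}$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}
\hline
Type & Upper bound (Theorems~\ref{thm:V}, \ref{thm:S}) & Lower bound (Theorems~\ref{thm:lowV}, \ref{thm:lowS})\\
\hline
Slow rotting &
$\tilde O\big(\max\{V_T^{\frac1{b+2}}T^{\frac{b+1}{b+2}},T^{\frac b{b+1}}\}\big)$ &
$\Omega\big(\max\{V_T^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}},T^{\frac\beta{\beta+1}}\}\big)$\\
\hline
Abrupt rotting &
$\tilde O\big(\max\{S_T^{\frac1{b+1}}T^{\frac b{b+1}},\bar V_T\}\big)$ &
$\Omega\big(\max\{S_T^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}},\bar V_T\}\big)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We prove the slow rotting theorem of \cite{kim24} for all $\beta>0$, using only the sub-Gaussian tail bound and Wald's identity.
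\item We obtain the abrupt rotting theorem by changing one integer in that proof.
\item We derive both lower bounds from a single adversary, with no concentration inequality.
\end{itemize}

\section{Problem Statement}

The model is that of \cite{kim24}. Fix a horizon $T\ge2$ and write $[m]=\{1,\dots,m\}$. Untried arms are indistinguishable, so we let the agent take new arms in the order $1,2,\dots$. Arm $i$ has mean reward $\mu_t(i)$ in round $t$. The initial gaps $\Delta_i=1-\mu_1(i)$ are independent copies of a random variable $\Delta\in[0,1]$, and $\Delta_i$ is independent of what happens before arm $i$ is first pulled. For constants $\beta,\kappa_1,\kappa_2>0$,
\begin{equation}\label{eq:dis}
\kappa_1x^\beta\le F(x):=\P(\Delta<x)\le\kappa_2x^\beta\qquad\text{for all }x\in[0,1].
\end{equation}
We put $b=\max\{\beta,1\}$, so that one formula covers $\beta\ge1$ and $\beta<1$.

In round $t$, a policy $\pi$ pulls an arm $a_t$ and observes $r_t=\mu_t(a_t)+\eta_t$. The noise is $1$-sub-Gaussian, meaning that $\E[e^{\lambda\eta_t}\mid\text{past}]\le e^{\lambda^2/2}$ for all real $\lambda$. The mean of $a_t$ then falls by $\rho_t\ge0$, possibly below zero, and all other means stay as they are. With $g_t=1-\mu_t(a_t)$, the regret is $R^\pi(T)=\sum_{t=1}^Tg_t$.

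\begin{assumption}[Adaptive Adversary; {\cite[Assumptions 2.1 and 2.4]{kim24}}]
An adversary chooses $\rho_t$ after the pull in round $t$, subject to $\sum_{t<T}\rho_t\le T$. Under \emph{slow rotting}, $\sum_{t<T}\rho_t\le V_T$ for a given $V_T\in[0,T]$. Under \emph{abrupt rotting}, at most $S_T-1$ of $\rho_1,\dots,\rho_{T-1}$ are nonzero, for a given $S_T\in[T]$.
\end{assumption}

Let $\bar V_T=\sum_{t<T}\E[\rho_t]$, and let $N$ be the number of distinct arms pulled. Implied constants depend only on the law of $\Delta$ and on the tuning constant $c_1$ below.

We use two standard facts. The first is the sub-Gaussian tail bound: for a fixed interval $I$ of rounds and $x>0$, we have $\P(|\sum_{t\in I}\eta_t|>x)\le2e^{-x^2/(2|I|)}$. The second is Wald's identity: if $\phi\ge0$, and $M$ is a random index such that $\{M\ge i\}$ is independent of $\Delta_i$ for each $i$, then
\begin{equation}\label{eq:wald}
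\E\Big[\sum_{i=1}^M\phi(\Delta_i)\Big]=\sum_{i\ge1}\P(M\ge i)\,\E[\phi(\Delta)]=\E[M]\,\E[\phi(\Delta)].
\end{equation}

\section{Algorithm and Regret Analysis}

Algorithm~\ref{alg} restates the algorithm of \cite{kim24}. It uses a threshold $\delta\in(0,1)$ and, for an interval $I$ of rounds, the index
\[
\W(I)=\frac1{|I|}\sum_{t\in I}r_t+\sqrt{\frac L{|I|}},\qquad L=12\log T.
\]

\begin{algorithm}[h]
\caption{UCB-Threshold with Adaptive Sliding Window \cite{kim24}}\label{alg}
\begin{algorithmic}
\STATE Pull a new arm in round $1$.
\FOR{$t=2,\dots,T$}
\STATE Let $n$ be the number of pulls of the current arm so far.
\IF{$\W([t-m,t-1])<1-\delta$ for some $m\in\{1,2,4,\dots\}$ with $m\le n$}
\STATE Discard the current arm permanently and pull a new arm.
\ELSE
\STATE Pull the current arm again.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Slow Rotting ($V_T$).}
Fix any constant $c_1\in(0,1)$ and let $\delta_V=c_1\max\{(V_T/T)^{1/(b+2)},T^{-1/(b+1)}\}$.

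\begin{theorem}[{\cite[Theorem 3.1]{kim24}}]\label{thm:V}
Under slow rotting, for every $\beta>0$, Algorithm~\ref{alg} with $\delta=\delta_V$ satisfies
\[
\E[R^\pi(T)]=O\Big(\max\Big\{V_T^{\frac1{b+2}}T^{\frac{b+1}{b+2}},\,T^{\frac b{b+1}}\Big\}\log^2T\Big).
\]
\end{theorem}

\begin{proof}
Until the last paragraph of the proof, $\delta\in(0,1)$ is arbitrary. Let $E$ be the event that $|\sum_{t\in I}\eta_t|\le\sqrt{L|I|}$ for all intervals $I\subseteq[T-1]$. There are at most $T^2/2$ intervals, so $\P(E^c)\le T^2e^{-L/2}=T^{-4}$. Since $R^\pi(T)\le T(1+T)$ always, $E^c$ contributes at most $1$ to the expected regret. On $E$, writing $\bar g_I$ for the average of $g_t$ over $I$,
\begin{equation}\label{eq:conf}
1-\bar g_I\;\le\;\W(I)\;\le\;1-\bar g_I+2\sqrt{L/|I|}.
\end{equation}
Let $V(i)=\sum_{t<T:\,a_t=i}\rho_t$. The gaps at successive pulls of arm $i$ are nondecreasing and lie in $[\Delta_i,\Delta_i+V(i)]$. In Steps 1 and 2 we assume $E$.

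\medskip\noindent\emph{Step 1: the regret of one arm.}
We claim that an arm $i$ pulled exactly $n+1$ times incurs regret at most
\begin{equation}\label{eq:arm}
2\delta n+V(i)+\frac{9L}{\max\{\Delta_i,\delta\}}.
\end{equation}
The last pull costs at most $V(i)+1\le V(i)+L/\max\{\Delta_i,\delta\}$, which settles $n=0$. For $n\ge1$, let $\bar g\ge\Delta_i$ be the average gap of the first $n$ pulls. If $\bar g\le2\delta$ we are done, so suppose $\bar g>2\delta$. The arm passed the test just before its last pull. The longest window $I$ in that test consists of the latest $|I|>n/2$ of the first $n$ pulls. Monotonicity of the gaps and \eqref{eq:conf} give
\[
\bar g\le\bar g_I\le\delta+\sqrt{8L/n}.
\]
The claim follows, because
\[
n\bar g-2\delta n\le\frac{n(\bar g-\delta)^2}{\bar g}\le\frac{8L}{\bar g}\le\frac{8L}{\max\{\Delta_i,\delta\}}.
\]

\medskip\noindent\emph{Step 2: the number of arms.}
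Call arm $i$ \emph{good} if $\Delta_i<\delta/2$. If a window $I$ causes arm $i$ to be discarded, then $\delta<\bar g_I\le\Delta_i+V(i)$ by \eqref{eq:conf}. So every discarded good arm has $V(i)>\delta/2$, and fewer than
\[
K=1+\lfloor2V_T/\delta\rfloor
\]
good arms are discarded. Hence $N\le M$, where $M$ is the index of the $K$-th good arm in the infinite sequence of arms.

\medskip\noindent\emph{Step 3: expectations.}
Summing \eqref{eq:arm} over the pulled arms shows that, on $E$,
\[
R^\pi(T)\le2\delta T+\sum_{t<T}\rho_t+\sum_{i=1}^M\frac{9L}{\max\{\Delta_i,\delta\}}.
\]
The right side is defined and nonnegative on $E^c$ too, so we may bound it in unconditional expectation. The event $\{M\ge i\}$ depends only on $\Delta_1,\dots,\Delta_{i-1}$, so \eqref{eq:wald} applies. As $M$ is a sum of $K$ geometric variables, $\E[M]=K/F(\delta/2)=O(K\delta^{-\beta})$. Also, by \eqref{eq:dis} and the inequality $x^{\beta-1}\le\delta^{\beta-b}$ on $[\delta,1]$,
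\[
\E\Big[\frac1{\max\{\Delta,\delta\}}\Big]=1+\int_\delta^1\frac{F(x)}{x^2}\,dx\le\delta^{\beta-b}\Big(1+\kappa_2\log\frac1\delta\Big).
\]
Therefore
\begin{equation}\label{eq:main}
\E[R^\pi(T)]\le2\delta T+\bar V_T+O\big(K\delta^{-b}\log(T)\log(e/\delta)\big).
\end{equation}

Now take $\delta=\delta_V$. Then $\log(e/\delta)=O(\log T)$. Both $\bar V_T$ and $K\delta^{-b}$ are at most $\delta^{-b}+2V_T\delta^{-b-1}$, which is $O(\delta T)$ by the definition of $\delta_V$. Thus $\E[R^\pi(T)]=O(\delta_VT\log^2T)$, as required.
\end{proof}

\begin{remark}
The analysis of good arms in \cite{kim24} bounds the gap in each round, and this calls for a window adapted to the rotting rate. Regret depends only on the sum of the gaps, which one long window already controls. Indeed, our proof applies unchanged if the only window tested is the whole history of the current arm, so these rates do not require sliding windows.
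\end{remark}

\paragraph{Abrupt Rotting ($S_T$).}
For this case the threshold is $\delta_S=c_1(S_T/T)^{1/(b+1)}$.

\begin{theorem}[{\cite[Theorem 3.3]{kim24}}]\label{thm:S}
Under abrupt rotting, for every $\beta>0$, Algorithm~\ref{alg} with $\delta=\delta_S$ satisfies
\[
\E[R^\pi(T)]\le\bar V_T+O\Big(S_T^{\frac1{b+1}}T^{\frac b{b+1}}\log^2T\Big).
\]
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:main} used the budget $V_T$ only to show that, on $E$, fewer than $K$ good arms are discarded. Each such arm has $V(i)>0$ and so has rotted at least once. Hence \eqref{eq:main} now holds with $K=S_T$. Finally, $S_T\delta_S^{-b}=O(\delta_ST)$ and $\log(e/\delta_S)=O(\log T)$.
\end{proof}

\paragraph{Slow and Abrupt Rotting ($V_T$ and $S_T$).}
When both constraints hold, the smaller threshold gives the better of the two rates. Put
\[
R_V=\max\Big\{V_T^{\frac1{b+2}}T^{\frac{b+1}{b+2}},T^{\frac b{b+1}}\Big\},\qquad R_S=\max\Big\{S_T^{\frac1{b+1}}T^{\frac b{b+1}},V_T\Big\}.
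\]

\begin{corollary}[{\cite[Corollary 3.4]{kim24}}]
Under both constraints, Algorithm~\ref{alg} with $\delta=\min\{\delta_V,\delta_S\}$ satisfies $\E[R^\pi(T)]=O(\min\{R_V,R_S\}\log^2T)$.
\end{corollary}

\begin{proof}
One of the two theorems applies and gives $O(\max\{\delta T,V_T\}\log^2T)$. Each of $\delta T$ and $V_T$ is at most $\min\{R_V,R_S\}$, where $V_T\le R_V$ follows from $V_T\le T$.
\end{proof}

\section{Regret Lower Bounds}

Wald's identity also yields the lower bounds of \cite{kim24}, which match the upper bounds up to logarithmic factors when $\beta\ge1$. The trade-off behind them is the one in \cite{wang,kim22,kim24}: each new arm has a constant expected cost, and few new arms are nearly optimal. We express it in expectation, which avoids the negative binomial tail estimate used in \cite{kim24}.

\begin{theorem}[{\cite[Theorem 4.1]{kim24}}]\label{thm:lowV}
For every $\beta>0$ and every policy $\pi$, some slow rotting adversary forces
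\[
\E[R^\pi(T)]=\Omega\Big(\max\Big\{V_T^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}},\,T^{\frac\beta{\beta+1}}\Big\}\Big).
\]
\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem 4.2]{kim24}}]\label{thm:lowS}
For every $\beta>0$ and every policy $\pi$, some abrupt rotting adversary forces
\[
\E[R^\pi(T)]=\Omega\Big(\max\Big\{S_T^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}},\,\bar V_T\Big\}\Big).
\]
Moreover, if $S_T\ge2$, then for each $v\in(0,T]$ some abrupt rotting adversary with $\bar V_T=v$ forces $\E[R^\pi(T)]=\Omega(v)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}.

\section{Conclusion}

With high probability, Algorithm~\ref{alg} pays at most $2\delta$ per round, the total amount of rotting, and a charge for each arm that depends on the arm only through its initial gap. The rotting constraint limits how many of these charges are paid. This gives the slow and abrupt rotting theorems of \cite{kim24} as two cases of the bound \eqref{eq:main}.

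\appendix
\section{Appendix}

\subsection{Limitations \& Discussion}

The algorithm and the rates are those of \cite{kim24}, and our contribution is the proofs. As there, the threshold is tuned using $\beta$ and the budget, and the upper and lower bounds differ when $\beta<1$. We do not revisit the Bandit-over-Bandit variant in the appendix of \cite{kim24}. For unknown budgets and bounded rewards, see \cite{suk}.

\subsection{Proof of Theorems~\ref{thm:lowV} and~\ref{thm:lowS}: Regret Lower Bounds}\label{app:low}

For any policy, $\{N\ge i\}$ is independent of $\Delta_i$, and the first pull of arm $i$ costs $\Delta_i$. So \eqref{eq:wald} gives
\begin{equation}\label{eq:price}
\E[R^\pi(T)]\ge\E[\Delta]\,\E[N],
\end{equation}
where $\E[\Delta]>0$ by \eqref{eq:dis}.

\begin{lemma}\label{lem:low}
Let $\gamma\in(0,1]$ and $w=\lceil\gamma^{-(\beta+1)}\rceil$. For $t<T$, set $\rho_t=\gamma$ if round $t$ is the $w$-th pull of $a_t$, and $\rho_t=0$ otherwise. Then fewer than $T\gamma^{\beta+1}$ rottings occur, and every policy has $\E[R^\pi(T)]=\Omega(\gamma T)$.
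\end{lemma}

\begin{proof}
The number of rottings is at most $(T-1)/w<T\gamma^{\beta+1}$. A pull with gap below $\gamma$ must be one of the first $w$ pulls of an arm with $\Delta_i<\gamma$. By \eqref{eq:wald}, the expected number of such pulls is at most $wF(\gamma)\E[N]$. Since $w\le2\gamma^{-(\beta+1)}$, we have $\gamma wF(\gamma)\le2\kappa_2$. With \eqref{eq:price}, this gives
\[
\E[R^\pi(T)]\ge\gamma T-2\kappa_2\E[N]\ge\gamma T-\frac{2\kappa_2}{\E[\Delta]}\,\E[R^\pi(T)].
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowV}]
Apply Lemma~\ref{lem:low} with $\gamma=\max\{(V_T/T)^{1/(\beta+2)},T^{-1/(\beta+1)}\}$. If the first term attains the maximum, the total rotting is at most $T\gamma^{\beta+2}=V_T$. Otherwise $T\gamma^{\beta+1}=1$ and no rotting occurs. In both cases the adversary is admissible, and $\gamma T$ is the stated rate.
\end{proof}

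\begin{proof}[Proof of Theorem~\ref{thm:lowS}]
Apply Lemma~\ref{lem:low} with $\gamma=(S_T/T)^{1/(\beta+1)}$. There are fewer than $S_T$ rottings, of total size at most $\gamma T\le T$. So the adversary is admissible and $\bar V_T\le\gamma T$, which proves the first assertion.

For the second, run $\pi$ with no rotting, and let $q_t$ be the probability that $a_t$ is pulled again after round $t$. Then $\sum_{t<T}q_t=T-\E[N]$. If $\E[N]\ge T/2$, let the only rotting be $\rho_{T-1}=v$. This changes no action, so \eqref{eq:price} gives expected regret at least $\E[\Delta]T/2\ge\E[\Delta]v/2$. Otherwise $q_t\ge1/2$ for some $t<T$, and we let the only rotting be $\rho_t=v$. The observations are unchanged until $a_t$ is pulled again. That pull therefore still occurs with probability $q_t$, and it costs at least $v$.
\end{proof}

\end{document}
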